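\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A short proof of the complexity bound for nonlocal operators\\ with truncated polynomial kernels on uniform grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernels of nonlocal diffusion and peridynamics are cut off at a finite horizon, and the cutoff defeats the usual compression of the far field. Tian and Engquist isolated it in a truncated even polynomial of degree $2K$. On a uniform grid of $N$ points in a $d$-dimensional cube, their tree algorithm applies the resulting operator in $O(KN\log N)$ operations for $d=1$ and $O(KN^{2-1/d})$ for $d\ge2$. We give a simpler proof that these costs are attainable. The setting is the same: the horizon and the coefficient depend only on the evaluation point, arithmetic is exact, and data independent of the input vector are prepared once. The proof consists of one identity for running sums and a count of the grid lines. For spherical interaction regions it gives $O((K+1)N^{2-1/d})$ with an absolute constant for all $d\ge1$, which removes the logarithm in 1d. The preparation costs at most a further factor $K+1$, and no further factor for the two standard peridynamic kernels.
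\end{abstract}

\section{Introduction}\label{sec:intro}

In peridynamics \cite{Silling} and in nonlocal diffusion, derivatives are replaced by integrals over a ball $\cH_x$ around each point $x$. The radius $\delta(x)$ of the ball is called the horizon. If the horizon is kept fixed while the mesh is refined, a direct evaluation of the operator at $N$ nodes takes on the order of $N^2$ operations. The standard remedies do not apply directly. A variable horizon destroys the convolution structure needed by the FFT, and the cutoff at $\partial\cH_x$ destroys the smoothness needed by multipole and hierarchical matrix methods. See \cite{Survey} for a survey.

Tian and Engquist \cite{TE} proposed to write the radial profile of the kernel as
\begin{equation}\label{eq:split}
\gamma(s)=\kappa(s)+p(s)\chi(s<1),
\end{equation}
where $p$ is the even polynomial of degree at most $2K$ that agrees with $\gamma$ to order $K$ as $s\uparrow1$. The part $\kappa$ is then $C^K$ across the horizon, and their experiments show that an existing hierarchical method compresses it well. Their analytical result, which is our subject, concerns the polynomial part. They subdivide the domain into a tree of dyadic cubes, decompose each ball by a recursive search with inclusion and intersection tests, and pass partial sums up the tree. The cost is found by estimating, level by level and by appeal to the curvature of $\partial\cH_x$, how many cubes meet the boundary. Table \ref{tab} shows the bounds, taken from (3.4), Step 2 and (3.6) of \cite{TE}.

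\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|cc|c|}
\hline
 & \cite{TE}, $d=1$ & \cite{TE}, $d\ge2$ & Theorem \ref{thm}, $d\ge1$\\ \hline
Decomposition of the balls & $O(N\log N)$ & $O(2^dN^{2-1/d})$ & $O(N^{2-1/d})$\\
Partial sums & $O(KN)$ & $O(KN)$ & $O(KN)$\\
Evaluation & $O(KN\log N)$ & $O(KN^{2-1/d})$ & $O(KN^{2-1/d})$\\ \hline
\end{tabular}
\caption{Operation counts for the polynomial part on a uniform grid, with $K$ read as $1$ when $K=0$. Both methods also need the expansion coefficients of the kernel, which do not depend on the input vector. Their cost is not counted in \cite{TE}. We count it in Theorem \ref{thm} and Corollary \ref{cor:pd}.}\label{tab}
\end{table}

In this work we compute the same discrete sums without a tree. A ball meets a grid line in a single segment, and on this segment the kernel is a polynomial in one variable. The contribution of the segment is therefore a combination of $2K+1$ differences of running sums. There are $N$ balls and $N^{1-1/d}$ parallel grid lines, and this gives the bound. No recursion, curvature, or estimate of the number of boundary cubes is involved. The argument also accounts for the factor $K$ in every dimension. On a cube the kernel is a polynomial in $d$ variables, while \cite{TE} lists only the $2K+1$ moments in one variable. On a segment these moments are indeed all that is needed.

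The tools are old. Running sums underlie the summed-area tables of Crow \cite{Crow} and their extensions to polynomial filters by Heckbert \cite{Heckbert} and by Hussein, Porikli and Davis \cite{HPD}. In 1d our identity is the fast sum updating formula of kernel smoothing \cite{Seifert}. Langren\'e and Warin \cite{LW} extended that method to several variables for kernels supported on boxes, which excludes the spherical ones. Treating a curved region row by row is familiar in image processing, from discrete Green formulas \cite{Tang} and chord decompositions \cite{UW}. Perhaps closest to our argument are the sweep line algorithms of Chan, U, Choi and Xu \cite{SLAM}, which evaluate planar density estimates with radial polynomial kernels of low degree one pixel row at a time. We claim none of these devices as new. Our point is that they suffice to prove the bounds of \cite{TE}, with a variable horizon and with the stated dependence on $K$ and $d$.

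Section \ref{sec:lines} derives the identity, and the first part of Section \ref{sec:alg} counts the operations. This is the whole proof. Two supplements follow, on the coefficients of the peridynamic kernels and on interaction regions other than balls.

\section{The role of grid lines}\label{sec:lines}

\subsection{The discrete operator}

Let $\Omega=[0,1]^d$, and let $p(s)=q(s^2)$, where $q$ is any polynomial of degree at most $K$. As in the analysis of \cite[Section 3]{TE}, the coefficient $C$ and the horizon $\delta>0$ are functions of $x$ alone, and $\cH_x$ is the open ball with center $x$ and radius $\delta(x)$. No regularity of $C$ or $\delta$ is required. For $u$ vanishing outside $\Omega$, the operator is
\[
\cL^Pu(x)=\frac{C(x)}{\delta(x)^{d+2}}\int_{\cH_x}p\Big(\frac{|y-x|}{\delta(x)}\Big)\big(u(y)-u(x)\big)\,dy .
\]

Let $n\ge2$, $h=1/n$ and $N=n^d$. Divide $\Omega$ into closed cubic cells $Q_j$ of side $h$, indexed in the natural way by $j\in\{1,\dots,n\}^d$. Let $x_j$ be the center of $Q_j$, and put $u_j=u(x_j)$ and $r_i=\delta(x_i)/h$. The cubes selected for $x_i$ by \cite[Algorithm 1]{TE} are made up of exactly the cells with indices in
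\[
J_i=\{j:\ Q_j\cap\cH_{x_i}\ne\emptyset\}.
\]
The discrete operator is thus
\begin{equation}\label{eq:disc}
(\cL^P_hu)_i=\alpha_iv_i-\lambda_iu_i,\qquad
v_i=\sum_{j\in J_i}q\Big(\frac{|j-i|^2}{r_i^2}\Big)u_j .
\end{equation}
Here $\alpha_i=C(x_i)h^d\delta(x_i)^{-d-2}$ and $\lambda_i=\mu\,C(x_i)\delta(x_i)^{-2}$, and the constant $\mu=\int_{|y|<1}p(|y|)\,dy$ is given with the kernel. The task is to compute the $N$ sums $v_i$.

\subsection{Restriction to a line}

Write $j=(t,\ell)$, where $\ell=(j_2,\dots,j_d)$ labels one of the $n^{d-1}$ grid lines parallel to the first axis and $t\in\{1,\dots,n\}$ is the position on that line. For $d=1$ there is a single line. Fix a node $i$ and a line $\ell$, and set
\begin{equation}\label{eq:rho}
\rho=\sum_{k=2}^d(j_k-i_k)^2,\qquad
\sigma=\sum_{k=2}^d\varphi(j_k-i_k),\qquad
\text{where }\varphi(s)=\big(\max\{|s|-\tfrac12,0\}\big)^2 .
\end{equation}

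\emph{The support is a segment} (Fig.~\ref{fig}). The squared distance from $x_i$ to $Q_{(t,\ell)}$ is $h^2(\varphi(t-i_1)+\sigma)$. So $(t,\ell)\in J_i$ if and only if $\varphi(t-i_1)<r_i^2-\sigma$. If $\sigma\ge r_i^2$, no $t$ qualifies and we put $a=b=0$. Otherwise the condition reads $|t-i_1|<w$ with $w=\frac12+\sqrt{r_i^2-\sigma}$, and we put
\begin{equation}\label{eq:ab}
a=\max\{0,\lfloor i_1-w\rfloor\},\qquad b=\min\{n,\lceil i_1+w\rceil-1\}.
\end{equation}
In both cases $(t,\ell)\in J_i$ exactly when $a<t\le b$.

\emph{The kernel is a polynomial in $t$.} Indeed,
\begin{equation}\label{eq:c}
q\Big(\frac{|j-i|^2}{r_i^2}\Big)=q(z(t))=\sum_{m=0}^{2K}c_mt^m,\qquad
\text{where } z(t)=\frac{(t-i_1)^2+\rho}{r_i^2}.
\end{equation}

The numbers $a$, $b$ and $c_m$ depend on $(i,\ell)$ but not on $u$. The running sums
\begin{equation}\label{eq:S}
S_m(k,\ell)=\sum_{t=1}^{k}t^m\,u_{(t,\ell)},\qquad 0\le k\le n,\quad 0\le m\le 2K,
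\end{equation}
depend on $u$ but not on $i$. Multiplying \eqref{eq:c} by $u_{(t,\ell)}$ and summing, first over $a<t\le b$ and then over the lines, we obtain
\begin{equation}\label{eq:main}
v_i=\sum_{\ell}\sum_{m=0}^{2K}c_m(i,\ell)\,\Big[S_m\big(b(i,\ell),\ell\big)-S_m\big(a(i,\ell),\ell\big)\Big].
\end{equation}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.38]
\foreach \y/\w in {-4/2,-3/3,-2/4,-1/4,0/4,1/4,2/4,3/3,4/2}
  {\fill[blue!12] (-\w-0.5,\y-0.5) rectangle (\w+0.5,\y+0.5);}
\foreach \k in {-5.5,-4.5,...,5.5}
  {\draw[gray!50] (\k,-5.5)--(\k,5.5); \draw[gray!50] (-5.5,\k)--(5.5,\k);}
\foreach \y/\w in {-4/2,-3/3,-2/4,-1/4,0/4,1/4,2/4,3/3,4/2}
  {\draw[blue,thick] (-\w-0.5,\y-0.5) rectangle (\w+0.5,\y+0.5);}
\draw[red,thick] (0,0) circle (4);
\fill (0,0) circle (0.15);
\end{tikzpicture}
\caption{The cells that meet a disc, grouped into one segment per grid line.}\label{fig}
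\end{figure}

\section{The summation by segments}\label{sec:alg}

We count arithmetic operations, comparisons and array accesses on exact real numbers at unit cost. Square roots and integer parts, which occur only in locating the segments, are counted in the same way. Remark \ref{rem} shows how to do without them. The algorithm has three steps, parallel to those of \cite{TE}.

\begin{enumerate}\itshape
\item Initialization. For each node and each line, store $a$, $b$ and $c_0,\dots,c_{2K}$.
\item Given $u$, compute the running sums \eqref{eq:S}.
\item Evaluate \eqref{eq:main}, and then \eqref{eq:disc}, at each node.
\end{enumerate}

\noindent The number of pairs $(i,\ell)$ is $Nn^{d-1}=N^{2-1/d}$.

\medskip
\textbf{Step 1}. \emph{Initialization}. For a fixed $i$, run through the lines by nested loops over $j_d,\dots,j_2$, each loop adding its own term to the two sums in \eqref{eq:rho}. This yields all values of $\rho$ and $\sigma$ after $n+n^2+\dots+n^{d-1}\le2n^{d-1}$ updates. The endpoints \eqref{eq:ab} then cost $O(1)$ per pair. Horner's rule for $q(z(t))$ multiplies a polynomial of degree less than $2K$ by a quadratic $K$ times, so the coefficients cost $O((K+1)^2)$ per pair. The factors $\alpha_i$ and $\lambda_i$ cost $O(d)$ per node, and $d\le n^{d-1}$.

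\medskip
\textbf{Step 2}. \emph{Running sums}. Start from $S_m(0,\ell)=0$ and use $S_m(t,\ell)=S_m(t-1,\ell)+t^mu_{(t,\ell)}$. This takes $2K$ multiplications and $2K+1$ additions per node.

\medskip
\textbf{Step 3}. \emph{Evaluation}. Over all $i$, formula \eqref{eq:main} has $(2K+1)N^{2-1/d}$ terms. Each takes one subtraction, one multiplication and one addition. Formula \eqref{eq:disc} takes three more operations per node.

\medskip
We have proved the following result.

\begin{theorem}\label{thm}
Let $d\ge1$, $n\ge2$, $N=n^d$ and $K\ge0$. Let $p$ be an even polynomial of degree at most $2K$, let the values $C(x_i)$ and $\delta(x_i)>0$ be arbitrary, and let $\cH_{x_i}$ be the ball of radius $\delta(x_i)$ about $x_i$. In exact arithmetic, Steps 1--3 compute the discrete operator \eqref{eq:disc} exactly, at the following costs.
\begin{enumerate}
\item[(a)] Once, independently of $u$: $O(N^{2-1/d})$ operations to decompose the balls, and $O((K+1)^2N^{2-1/d})$ to form the coefficients.
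\item[(b)] For each vector $u$: $O((K+1)N)$ operations for the partial sums, and $O((K+1)N^{2-1/d})$ for the evaluation.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

\begin{remark}\label{rem}
The decomposition bounds of \cite{TE} hold even without square roots and integer parts. Let $\nu$ be the number of $e\in\{0,\dots,n-1\}$ with $\varphi(e)<r_i^2-\sigma$. The segment is then $\{1\le t\le n:|t-i_1|<\nu\}$. For $d=1$, bisection finds $\nu$ at all nodes in $O(N\log N)$ operations. For $d\ge2$, let $j_2$ run from $1$ to $n$ with the other indices fixed. Then $\nu$ is nondecreasing up to $j_2=i_2$ and nonincreasing afterwards, so it can be tracked from $\nu=0$ with at most $2n$ unit changes. The total remains $O(N^{2-1/d})$.
\end{remark}

\subsection{Peridynamic kernels}

The profiles considered in \cite[(2.4)]{TE} are, up to constant factors, $\gamma(s)=1/s$ and $\gamma(s)=(1-s)/s$ for $0<s<1$. For these, the cost of the coefficients is also linear in $K$. The two profiles differ by $1$, and so do their matching polynomials, so we consider only the first.

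The matching condition says that $sp(s)-1$ has a zero of order at least $K+1$ at $s=1$. Hence $(sp)'$ is an even polynomial of degree at most $2K$ with zeros of order at least $K$ at $\pm1$. It follows that
\begin{equation}\label{eq:ode}
(sp(s))'=\beta(1-s^2)^K,\qquad\text{that is,}\qquad q(z)+2zq'(z)=\beta(1-z)^K,
\end{equation}
and $p(1)=1$ gives $\beta=\prod_{k=1}^K\frac{2k+1}{2k}$.\footnote{For $K\le2$ this reproduces the polynomials listed in \cite{TE}. For $K=3$ it gives $(35-35s^2+21s^4-5s^6)/16$. The sextic listed in the arXiv version of \cite{TE} matches only two derivatives. Theorem \ref{thm} applies to either.}

Write the quadratic in \eqref{eq:c} as $z(t)=z_0+z_1t+z_2t^2$, where $z_2=r_i^{-2}\neq0$. Put $f(t)=q(z(t))=\sum c_mt^m$ and $g(t)=(1-z(t))^K=\sum g_mt^m$. The chain rule and \eqref{eq:ode} give
\[
(z-1)g'=Kz'g,\qquad z'f+2zf'=\beta z'g .
\]
Comparing the coefficients of $t^{m+1}$, we find
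\begin{align*}
(2K-m)\,z_2\,g_m&=(m+1-K)z_1g_{m+1}+(m+2)(z_0-1)g_{m+2},\\
(2m+2)\,z_2\,c_m&=\beta(2z_2g_m+z_1g_{m+1})-(2m+3)z_1c_{m+1}-(2m+4)z_0c_{m+2}.
\end{align*}
We have $g_{2K}=(-z_2)^K$, and all coefficients of index above $2K$ vanish. The first relation therefore yields $g_{2K-1},\dots,g_0$ in turn, and the second yields $c_{2K},\dots,c_0$. This takes $O(K+1)$ operations per pair $(i,\ell)$. Step 1 is now of no higher order than Step 3, so its output can be recomputed when needed and does not have to be stored.

\begin{corollary}\label{cor:pd}
In the setting of Theorem \ref{thm}, let $p$ be the matching polynomial of order $K$ for $1/s$ or $(1-s)/s$. Then $\cL_h^Pu$ can be computed in $O((K+1)N^{2-1/d})$ operations, initialization included, with storage for $O((K+1)N)$ numbers. The implied constants are absolute.
\end{corollary}

\subsection{Other interaction regions}

In \cite{TE} the cost of initialization is worked out for balls, but the count of boundary cubes is stated for more general regions. Our evaluation bound extends to these as well. Let $\cH_{x_i}$ be any neighborhood of $x_i$, and define $J_i$ and $v_i$ as before. On each line, split $J_i$ into maximal segments of consecutive indices, and let $R_i$ be the total number of segments. Then \eqref{eq:main} holds with one bracket for each segment. Given the segments and the coefficients, all the $v_i$ are therefore computed in $O((K+1)\sum_iR_i)$ operations.

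If $\cH_{x_i}$ is convex, then $R_i\le n^{d-1}$, since $j\in J_i$ means that $x_j$ lies in the convex set $\cH_{x_i}+[-h/2,h/2]^d$. In general, let $M_i$ be the number of cells that meet $\partial\cH_{x_i}$. If a segment ends at some $t<n$, its last cell contains a point of $\cH_{x_i}$ and has a face disjoint from $\cH_{x_i}$. Being connected, this cell meets $\partial\cH_{x_i}$. Hence $R_i\le n^{d-1}+M_i$, and we have the following.

\begin{corollary}\label{cor:gen}
Suppose that each $\cH_{x_i}$ is convex or satisfies $M_i\le Mn^{d-1}$. Given the segments and the coefficients, the sums $v_i$ can be computed in $O((1+M)(K+1)N^{2-1/d})$ operations, with an absolute constant.
\end{corollary}

The condition on $M_i$ is the boundary count of \cite{TE}, at the finest level only. For $d=1$ it holds if $\partial\cH_{x_i}$ has at most $M/2$ points. For $d\ge2$ it is attributed in \cite{TE} to bounded mean curvature. A bound on the area is implicit there, since many thin concentric shells with radii between $1/4$ and $1/2$ have bounded curvature and can meet a fixed fraction of all cells.

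For completeness we check the condition under both bounds. Let $\Sigma=\partial\cH_{x_i}$ be a compact $C^2$ hypersurface without boundary, of area at most $A$, whose principal curvatures have a sum of absolute value at most $\Lambda$. By the monotonicity formula \cite[\S17]{Simon}, every open ball of radius $h$ centered on $\Sigma$ contains a part of $\Sigma$ of area at least $e^{-\Lambda h}\omega_{d-1}h^{d-1}$, where $\omega_{d-1}$ is the volume of the unit ball in $\mathbb R^{d-1}$. Center one such ball in each cell that meets $\Sigma$. Each ball lies in the open cube of side $3h$ concentric with its cell, so no point belongs to more than $3^d$ of them. Thus the condition holds with $M=3^de^{\Lambda}A/\omega_{d-1}$.

\section{Conclusion}

The complexity bounds of Tian and Engquist for truncated polynomial kernels follow from the single identity \eqref{eq:main}. The quantity $N^{2-1/d}$ is the number of nodes times the number of grid lines, and $2K+1$ is the number of coefficients of a polynomial in one variable. Dropping the tree also removes the logarithm in 1d and the factor $2^d$ from the decomposition.

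Our results are operation counts for the polynomial part of \eqref{eq:split}. They say nothing about the compression of $\kappa$, or about coefficients and horizons that depend on both $x$ and $y$. No complexity bound is proved for those in \cite{TE} either. We have not run numerical tests or analyzed rounding errors. Differences of running sums can suffer cancellation, particularly for large $K$ and small horizons, and the summation techniques discussed in \cite{Seifert,LW} would be a natural starting point for an implementation.

\end{document}
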